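# The Exponential Complexity of Resilience for Self-join-free Conjunctive Queries under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resilience of a Boolean query is the least number of tuples whose deletion makes it false. For self-join-free conjunctive queries, Freire, Gatterbauer, Immerman and Meliou showed that resilience is in PTIME or NP-complete, according to whether the normalized query has a *triad*. We refine this dichotomy into an infinite hierarchy, measured by the size $n$ of the active domain. To every such query we attach an explicit integer $\gamma$, which is zero exactly in the triad-free case. (1) Resilience can be computed in time $2^{O(n^\gamma)}n^{O(1)}$. (2) If $\gamma\ge1$, the exponent cannot be lowered to $\gamma-\varepsilon$, assuming the Satisfiability Hypothesis of Stearns and Hunt. (3) Analogous bounds hold under bag semantics, and under acyclic unary functional dependencies when $n$ denotes the fan-out. (4) Without any hypothesis, the bag exponent determines the worst-case size of linear programs that compute resilience for all tuple weights, up to an $o(1)$ term in that exponent.

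## 1 Introduction

A query answer that survives many deletions from the input is better supported than one that rests on a few tuples. *Resilience* measures this support. It also captures deletion propagation with source side-effects, and it is closely tied to causal responsibility [FGIM15]. For many queries it is NP-hard, so exact methods resort to exponential search. This paper asks how much search each query requires.

**Resilience and existing results.** Freire et al. [FGIM15] classified the self-join-free conjunctive queries (sj-free CQs). After dominated atoms are declared undeletable, resilience is NP-complete if three atoms form a triad, and is in PTIME otherwise. All hard queries fall into one class, although their search spaces differ greatly.

**Example 1.1 (Three hard queries).** Consider the following queries over a domain of $n$ values. The superscript x marks a relation from which nothing may be deleted.

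$$\begin{aligned}
q_1&:-\ R(x,y,a),\,S(y,z,b),\,T(z,x,c)\\
q_2&:-\ R(u,x,y),\,S(u,y,z),\,T(u,z,x),\,W^{\mathrm x}(x,y,z)\\
q_3&:-\ R(u,x,y),\,S(u,y,z),\,T(u,z,x),\,W(x,y,z)
\end{aligned}$$

Each has a triad, and exhaustive search takes time $2^{O(n^3)}$. For $q_1$, tuples that differ only in the last column can be deleted together. For $q_2$, each value of $u$ can be treated separately. Both observations give time $2^{O(n^2)}$. For $q_3$, our results show that an algorithm with time $2^{O(n^{2.99})}$ would refute the Satisfiability Hypothesis (SH, Section 2.3). No single triad explains this: all four atoms are needed.

*Known complexity results.* The dichotomy extends to functional dependencies [FGIM15] and to bag semantics [MG23]. There are also classifications for several families with self-joins [FGIM20, BSL24, BS26]. These results separate PTIME from NP-complete. We know of no earlier result that determines the exponential complexity of all the hard sj-free queries.

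**Contributions of our work.**

**(1) An exponent for every sj-free CQ.** We extend triads to larger structures called *webs*. Each web has an *order*, and $\gamma(q)$ is the largest order of a web in $q$. Resilience is computable in time $2^{O(n^{\gamma(q)})}n^{O(1)}$, and under SH this exponent is optimal (Theorem 3.10). The distinction between $\gamma=0$ and $\gamma\ge1$ is the dichotomy of [FGIM15] without dependencies. Every nonnegative integer occurs as an exponent, and $\gamma(q)$ can be found in time polynomial in the size of $q$.

**(2) Dependencies and bags.** The classification carries over to acyclic unary functional dependencies, with fan-out in place of domain size (Theorem 4.1). It also carries over to bags, with a second exponent $\gamma^{\mathrm b}(q)$ (Theorem 5.1). The lower bounds on time again assume SH.

**(3) An unconditional bound for linear programs.** If $\gamma^{\mathrm b}(q)\ge1$, linear programs that compute resilience for all tuple weights need size $2^{n^{\gamma^{\mathrm b}(q)-o(1)}}$ on some databases. Size $2^{O(n^{\gamma^{\mathrm b}(q)})}$ always suffices (Theorem 5.2).

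| Query | Sets [FGIM15] | $\gamma$ | $\gamma^{\mathrm b}$ |
|---|---|---|---|
| $A(x),R(x,y),S(y,z),T(z,x)$ | PTIME | 0 | 2 |
| $A(x),B(y),C(z),W(x,y,z)$ | NP-complete | 1 | 1 |
| $R(x,y),S(y,z),T(z,x),W^{\mathrm x}(x,v),A(v)$ | NP-complete | 1 | 2 |
| $R(x,y),S(y,z),T(z,x)$, and $q_1$, $q_2$ | NP-complete | 2 | 2 |
| $q_3$ | NP-complete | 3 | 3 |

**Outline.** Section 2 fixes notation. Section 3 proves the lower bound, the upper bound and the classification. Sections 4 and 5 contain the extensions. Section 6 discusses related work, and Section 7 lists open problems.

## 2 Formal setup

**General notations.** A *query* $q$ is a Boolean sj-free CQ with $m$ atoms and variable set $V$. We assume that no atom contains a constant or a repeated variable, since selections remove both. In set operations, an atom stands for its set of variables. Each atom is *endogenous* (its tuples may be deleted) or *exogenous*, and at least one is endogenous. The active domain of a database $D$ has size $n$. Hidden constants may depend on $q$.

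### 2.1 Query resilience

A *witness* is an assignment to $V$ that satisfies all atoms in $D$. It contains one tuple from each atom, and each of these tuples *hits* it.

**Definition 2.1 (Resilience).** A *contingency set* is a set of endogenous tuples that hits every witness. Its minimum size is $\rho(q,D)$. The problem $\mathrm{RES}(q)$ asks, given $D\models q$ and $k$, whether $\rho(q,D)\le k$. If tuples carry weights, $\rho(q,D)$ is the minimum total weight. Bag semantics is the case of positive integer weights.

Suppose $A\subseteq B$ are different endogenous atoms. With unit weights, deleting a $B$-tuple is never better than deleting its projection to $A$. So $B$ may be made exogenous without changing $\rho$ [FGIM15]. Repeating this step yields a *normal* query, in which no endogenous atom contains another.

### 2.2 Separators

Let $G$ be the graph on $V$ that joins two variables when they share an atom. Every atom is a clique of $G$. For $X,Y,Z\subseteq V$, write $X\sim_Z Y$ if $G-Z$ has a path from $X$ to $Y$. The path may be a single vertex. If $Y$ is an atom, then $X\sim_ZY\sim_ZY'$ implies $X\sim_ZY'$.

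Let $\lambda(X,Y)$ be the least size of a set $Z$ with $X\not\sim_ZY$. By Menger's theorem, it is also the largest number of vertex-disjoint paths from $X$ to $Y$.

**Definition 2.2 (Triad [FGIM15]).** Three endogenous atoms $A,B,C$ form a *triad* if $A\sim_CB$, $B\sim_AC$ and $C\sim_BA$.

**Lemma 2.3 (Exchange).** *Let $C$ be a component of $G-Z$.*

*(a) If witnesses $w,w'$ agree on $Z$, then taking $w$ on $C$ and $w'$ elsewhere gives a witness.*

*(b) Suppose a set of tuples hits all witnesses that extend a given assignment to $Z$. Then either its tuples from atoms meeting $C$ already do so, or its remaining tuples do.*

*Proof.* Every atom lies in $C\cup Z$ or avoids $C$, which gives (a). If both alternatives in (b) fail, apply (a) to the two surviving witnesses. The resulting witness is not hit at all. ∎

### 2.3 The hypothesis

We use the Satisfiability Hypothesis of Stearns and Hunt [SH90] in the following form (see also [MIT26]).

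**Hypothesis 2.4 (SH).** There is no $\varepsilon>0$ for which 3SAT can be decided in deterministic time $2^{O(s^{1-\varepsilon})}$, where $s$ is the number of variables plus clauses.

We do not use the stronger Exponential Time Hypothesis, which recent preprints claim to refute [Ant26, Ope26]. A running time of $2^{o(s)}$ does not by itself contradict SH.

The standard reduction from 3SAT to Vertex Cover on bounded-degree graphs has linear size [GJS76]. Hence SH excludes time $2^{O(N^{1-\varepsilon})}$ for that problem on $N$ vertices.

## 3 Exponential complexity of resilience

We first define webs. We then show that a web of order $\kappa$ lets us store a graph with $n^{\kappa-o(1)}$ vertices in a database with $n$ values. Finally we give an algorithm whose exponent is the largest order of a web.

### 3.1 Webs make resilience exponentially hard

A variable common to all three atoms of a triad splits the problem into independent parts, as $u$ does in $q_2$. Further atoms can tie those parts together, as $W$ does in $q_3$.

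**Definition 3.1 (Web, order).** Let $M=(S_1,\dots,S_r)$ be a sequence of $r\ge3$ distinct endogenous atoms, and put $U_j=S_1\cap\dots\cap S_j$. We call $M$ a *web* if $S_1,S_2,S_3$ form a triad and $S_j\sim_{U_{j-1}}S_1$ for every $j>3$. Put
$$U(M)=U_r,\qquad \lambda(M)=\min_{i<j}\lambda(S_i,S_j).$$
The *order* of $M$ is
$$\min\Big\{\lambda(M)-|U(M)|,\ \min_{E\text{ endogenous}}|E\setminus U(M)|\Big\}.$$
For a normal query $q$, let $\gamma(q)$ be the largest order of a web, or $0$ if there is no web.

In a normal query, every triad has positive order. A set separating two of its atoms contains $U_3$, and also a vertex of the path that avoids the third atom. By normality, no endogenous atom lies inside $U_3$. Thus $\gamma(q)=0$ exactly when $q$ has no triad.

Note also that all atoms of a web $M$ meet one component of $G-U(M)$.

**Example 3.2 (Loomis–Whitney queries).** Take $k\ge3$ variables and one endogenous atom for each subset of $k-1$ of them. Any two atoms have $\lambda=k-1$. Any three form a triad with $k-3$ common variables, so every triad has order 2. All $k$ atoms together form a web with no common variable, so $\gamma=k-1$.

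For the rest of this subsection, fix a normal query and a web $M$ of order $\kappa\ge1$. Write $U=U(M)$. Our first tool tells us how to chain witnesses together.

**Lemma 3.3 (Webs contain odd walks).** *There are an odd number $p$ and atoms $X_0,\dots,X_{p-1}$ of $M$, indexed modulo $p$ and possibly repeated, such that:*

*(a) $X_0\cap\dots\cap X_{p-1}=U$;*

*(b) $X_{i-1}$ and $X_{i+1}$ meet the same component $K_i$ of $G-X_i$;*

*(c) each of $X_{i-1},X_{i+1}$ misses some variable of $X_i$ that has a neighbor in $K_i$.*

*Proof.* Call $X,Y$ *linked* if $X\sim_{X\cap Y}Y$. Given (b), property (c) holds whenever consecutive atoms are linked. Indeed, take a path from $X_i$ to $Y=X_{i\pm1}$ that avoids $X_i\cap Y$. Its last vertex in $X_i$ is outside $Y$, and the rest of the path lies in $K_i$.

Start with the closed walk $S_1,S_2,S_3$. It satisfies (b) by the definition of a triad. From $S_1\sim_{S_2}S_3\sim_{S_1}S_2$ we see that $S_1,S_2$ are linked, and likewise for the other pairs.

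Now suppose the walk contains $S_1$ and has intersection $U_{j-1}$. Let $E=S_j$. If $U_{j-1}\subseteq E$, keep the walk. Otherwise choose $u\in U_{j-1}\setminus E$.

Follow a path from $E$ to $S_1$ that avoids $U_{j-1}$, up to its first vertex $v$ in an atom of the walk. Since $v$ is not in all these atoms, there are consecutive atoms $X,Y$ with $v\in Y\setminus X$. The path up to $v$ avoids $X$, so $E\sim_XY$.

Replace this occurrence of $X$ by $X,E,X$. Property (b) holds at both copies of $X$. It holds at $E$ because $u\in X\setminus E$. The edge $uv$ of $Y$, followed by the path back to $E$, shows that $X,E$ are linked. The length remains odd, and the intersection becomes $U_j$. ∎

The second tool spreads $\kappa$ numbers over the variables, in such a way that the atoms can jointly test consistency. Testing linear equations by a sum of local quadratic forms is an idea of Strassen [Str87] and of Vrana and Christandl [VC17]. We need a version in which only the atoms of $M$ are well connected, while every endogenous atom sees all $\kappa$ numbers. For a matrix $L$ with rows indexed by $V$, let $L_X$ denote its rows in $X$.

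**Lemma 3.4 (A local quadratic test).** *There are a matrix $L\in\mathbb Z^{V\times\kappa}$ and, for each atom $R$, an integer quadratic form $Q_R$ in the variables of $R$, such that $Q=\sum_RQ_R$ is positive semidefinite and:*

*(a) $L_U=0$, and $L_E$ has rank $\kappa$ for every endogenous atom $E$;*

*(b) $Q(L\omega)=0$ for all $\omega\in\mathbb Q^\kappa$;*

*(c) if $Q(w)=0$, $w_X=L_X\omega$ and $w_Y=L_Y\omega'$ with $X,Y\in M$, then $\omega=\omega'$.*

*Proof.* We work in $G-U$, and write $\lambda'$ for connectivity there. Then $\lambda'(X,Y)\ge\kappa$ for all $X,Y\in M$.

Consider positive definite matrices $P$, indexed by $V\setminus U$, with $P_{xy}=0$ for distinct nonadjacent $x,y$. By [STD10, Theorem 2.15], on a dense open set of such matrices,
$$\operatorname{rank}\,(P^{-1})_{X,Y}=\lambda'(X,Y)$$
for all vertex sets $X,Y$, disjoint or not. Fix a rational $P$ in this set.

Give $\mathbb Q^{V\setminus U}$ the inner product $\langle h,h'\rangle=h^{\mathsf T}P^{-1}h'$. Let $[X]$ be the subspace of vectors supported on $X\setminus U$. The pairing of $[X]$ with $[Y]$ then has rank $\lambda'(X,Y)$.

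Choose a generic $\kappa$-dimensional subspace $W_0\subseteq[S_1]$. For every endogenous $E$, its pairing with $[E]$ has rank $\min(\kappa,\lambda'(S_1,E))$.

Call an endogenous atom $E$ *remote* if $r=\lambda'(S_1,E)<\kappa$. A set of $r$ vertices separating $E$ from $S_1$ separates no atom of $M$ from $S_1$. It therefore separates $E$ from $\bigcup M$. So the vectors of $[E]$ orthogonal to $[\bigcup M]$ have codimension at most $r$ in $[E]$. They are among those orthogonal to $W_0$, which have codimension $r$. Hence
$$[E]\cap W_0^\perp\ \subseteq\ \big[\textstyle\bigcup M\big]^\perp.\tag{1}$$

List the remote atoms as $E_1,\dots,E_k$, and put
$$W_j=[E_j]\cap(W_0+\dots+W_{j-1})^\perp,\qquad W=W_0\oplus\dots\oplus W_k.$$
The sum is orthogonal. A vector of $[E_j]$ orthogonal to $W$ lies in $W_j$, so it is zero. Thus the pairing of $W$ with $[E_j]$ has rank $|E_j\setminus U|\ge\kappa$. For the other endogenous atoms, $W_0$ alone gives rank $\kappa$.

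Choose a generic linear map $\phi:\mathbb Q^\kappa\to W$. Put $L=P^{-1}\phi$, with zero rows added for $U$. The entries of $P^{-1}h$ are the inner products of $h$ with the coordinate vectors, so (a) holds.

Let $\pi_j$ be the orthogonal projection onto $W_j$. For $h=Pw$, with the entries of $w$ in $U$ ignored, define
$$Q(w)=\langle h,h\rangle-\sum_{j=0}^k\langle\pi_jh,\pi_jh\rangle .$$
This is the squared distance from $h$ to $W$. So $Q$ is positive semidefinite and (b) holds. The first term is $w^{\mathsf T}Pw$, and each of its monomials lies within an atom. The vector $\pi_0h$ depends only on $w_{S_1}$, and $\pi_jh$ depends only on $w_{E_j}$ for $j\ge1$. Hence $Q$ splits into forms $Q_R$.

For $h\in W$ and $X\in M$, the vector $(P^{-1}h)_X$ depends only on $\pi_0h$, by (1). It also determines $\pi_0h$, by the choice of $W_0$. In (c) we have $h=Pw\in W$, so $\pi_0\phi\omega=\pi_0h=\pi_0\phi\omega'$. Then $L_X\omega=L_X\omega'$, and $\omega=\omega'$ by (a).

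Finally, clear denominators in $L$ and in the forms $Q_R$. ∎

We turn this test into a coloring, following Behrend [Beh46]. Given $b\ge2$ and $t\ge1$, a *position* is a matrix $\omega\in\{1,\dots,b\}^{\kappa\times t}$, with columns $\omega^1,\dots,\omega^t$. Its *color* is
$$\chi(\omega)=\Big(\sum_{j=1}^tQ_R(L_R\omega^j)\Big)_{R\text{ an atom}} .$$
Each entry is an integer of absolute value $O(tb^2)$, so there are $(bt)^{O(1)}$ colors.

**Corollary 3.5 (One color forces agreement).** *Let $z\in\mathbb Z^{V\times t}$. Suppose $z_R=L_R\omega_R$ for every atom $R$, where all positions $\omega_R$ have the same color. Then $\omega_X=\omega_Y$ for all $X,Y\in M$.*

*Proof.* The sum $\sum_jQ(z^j)$ is the sum of the entries of that color, which is $0$ by Lemma 3.4(b). Hence every $Q(z^j)$ is $0$. Apply Lemma 3.4(c) to each column. ∎

The last tool is classical permutation routing [Ben65].

**Fact 3.6 (Routing).** *For every permutation $\sigma$ of $\{1,\dots,b\}^d$ there are permutations $\sigma_0=\mathrm{id},\sigma_1,\dots,\sigma_{2d-1}=\sigma$ such that $\sigma_{i-1}(\omega)$ and $\sigma_i(\omega)$ always differ in at most one entry. They can be found in time polynomial in $b^d$.*

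*Proof.* The case $d=1$ is trivial. Otherwise group the points into lines along the first coordinate. Joining the line of each $\omega$ to the line of $\sigma(\omega)$ gives a $b$-regular bipartite multigraph. Split it into $b$ perfect matchings. First set the first entry of each point to the number of its matching. Then route each layer recursively to the target lines, and finally correct the first entry. ∎

An *odd subdivision* of a graph replaces each edge by a path of odd length. We write $\mathrm{vc}$ for the size of a minimum vertex cover.

**Lemma 3.7 (Packing a graph into a small domain).** *Let $H$ be a graph with $N$ vertices, bounded degree and no isolated vertex. In polynomial time one can construct an odd subdivision $H'$ of $H$, a database $D$ with*
$$n\le N^{1/\kappa}\,2^{O(\sqrt{\log N})},$$
*and distinct endogenous tuples $\tau_v$, one for each vertex $v$ of $H'$, such that:*

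*(a) $\{\tau_v:v\in Z\}$ is a contingency set if and only if $Z$ is a vertex cover of $H'$;*

*(b) $\rho(q,D)=\mathrm{vc}(H')$.*

*Proof.* We plant one witness for each edge of $H'$. Each value will have two parts. A *label* locates it in a small template graph, and a *coordinate* distinguishes the many edges that lie over one template edge.

*The graph and its template.* Put $t=\lceil\sqrt{\log N}\rceil$, $d=\kappa t$ and $b=\lceil N^{1/d}\rceil$. The number of positions is $b^d$, which lies between $N$ and $2^dN$. Give the vertices of $H$ distinct positions.

Orient the edges of $H$ and split them into $O(1)$ matchings. Extend each matching $\mu$ to a permutation of the positions that sends tails to heads. Fact 3.6 gives each edge of $\mu$ a route $\omega_0,\dots,\omega_{2d-1}$. Subdivide the edge into $2d-1$ *hops*, and give the new vertices the positions $\omega_1,\dots,\omega_{2d-2}$. Call all vertices present so far *stations*. Assign types as follows:

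- An original vertex at position $\omega$ has type $\chi(\omega)$.
- The $i$th new vertex of a route has type $(\mu,i,\chi(\omega_i))$.
- The $i$th hop has type $(\mu,i,\chi(\omega_{i-1}),\chi(\omega_i),\omega_i-\omega_{i-1})$.

Stations of one type have distinct positions. Hops of one type have distinct start positions and distinct end positions. The type of a hop determines the types of its ends. So the types form a directed multigraph with $(bt)^{O(1)}$ arcs.

Take the walk of Lemma 3.3, and fix an odd multiple $\ell$ of $p$ with $\ell>2p(m+1)$. Replace every hop by a path of $\ell$ edges, which gives $H'$. Do the same to every arc of the type graph, which gives an undirected graph $T$ with no cycle shorter than $\ell$. There is a natural projection from $H'$ onto $T$. We call the vertices of $T$ *nodes*.

In both graphs, the $j$th vertex of each such path, for $0\le j\le\ell$, *carries* the atom $X_j$ and the component $K_j$. All stations carry $X_0$ and $K_0$. Adjacent vertices carry different atoms, by Lemma 3.3(c).

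*Labels.* Any path of $T$ with $2p$ nodes includes $p$ consecutive nodes of one subdivided arc, so it carries all atoms of the walk. Let $x\notin U$. By Lemma 3.3(a), the nodes whose atom contains $x$ induce a forest with no path on $2p$ nodes.

The *$x$-label* of an edge of $T$ is the tree of this forest that it touches, or the edge itself if it touches none. Since $T$ has no short cycle, we obtain:

> **(L)** Two distinct edges with the same $x$-label are the first and last edges of a path with at most $2p$ edges, all of whose inner nodes carry atoms containing $x$.

For $x\in U$, all edges receive the same label.

*The database.* Let $f$ be the $j$th edge of $H'$ on a hop from position $\omega$ to position $\omega'$. The *coordinate* of $x$ at $f$ is $L_x\omega$ if $x$ belongs to all of $X_1,\dots,X_{j-1}$, and is $L_x\omega'$ otherwise. The *planted witness* $w_f$ assigns to $x$ the pair consisting of the $x$-label of the projection of $f$ and this coordinate. The database $D$ consists of all tuples of planted witnesses.

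There are $(bt)^{O(1)}$ labels and $O(b)^t$ coordinates. Since $b\le2N^{1/d}$, this gives the bound on $n$.

The first edge of a hop has coordinates $L\omega$. The last has coordinates $L\omega'$, by Lemma 3.3(a) and $L_U=0$. Edges $j$ and $j+1$ agree on $X_j$. Therefore all planted witnesses at a vertex $v$ have the same tuple in the atom carried by $v$. This tuple is $\tau_v$.

Fix an edge $e$ of $T$. We give an *$e$-parameter* to every edge of $H'$ over $e$, and to every vertex over an end of $e$. For a station, it is its position. Otherwise it is the start position of the hop, except that we use the end position when $e$ is the last edge of its arc. The construction gives two properties.

> **(P1)** All $e$-parameters have one color. There is a matrix $o_e$ such that the coordinates of an edge with $e$-parameter $\omega$ are $o_e+L\omega$. For a vertex $v$ with $e$-parameter $\omega$, the coordinates of $\tau_v$ are the corresponding rows of $o_e+L\omega$.
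>
> **(P2)** Edges over $e$ have distinct parameters, as do vertices over the same end of $e$. Vertices over opposite ends with equal parameters are adjacent.

For (P1), $o_e=0$ on the first and last edge of an arc. Elsewhere each row of $o_e$ is $0$ or $L_x(\omega'-\omega)$, and the hop type fixes $\omega'-\omega$. For the last part of (P2), one of the two vertices is not a station. Its hop contains a neighbor with the same parameter over the other end, and that neighbor must be the second vertex.

*Claim 1. If $f\ne f'$ and $w_f,w_{f'}$ share a tuple of an endogenous atom $E$, then $f,f'$ have a common end that carries $E$.*

Let $e,e'$ be their projections. Since $L_E$ has rank $\kappa$, properties (P1) and (P2) exclude $e=e'$. Every variable in the nonempty set $E\setminus U$ gives a path as in (L). These paths coincide because $\ell>4p$.

The inner nodes of this path carry atoms containing $E$, so by normality they carry $E$ itself. Adjacent nodes carry different atoms, so there is just one inner node. The ends of $f$ and $f'$ over it have the same tuple, hence the same $e$-parameter. By (P2) they are equal.

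*Claim 2. Every witness $w$ of $D$ contains $\tau_v$ and $\tau_{v'}$ for some edge $vv'$ of $H'$.*

Let $C$ be the component of $G-U$ that the atoms of $M$ meet. It contains every $K_i$. For each atom $R$ meeting $C$, choose a planted witness that supplies the $R$-tuple of $w$, and let $e_R$ be its edge in $T$.

If two such atoms share a variable outside $U$, their edges are equal or are joined by a path as in (L). Take these edges and paths along a spanning tree of the atoms. Their union $B$ is connected and has at most $2pm$ edges. Even with one more path from (L), it has fewer than $\ell$ edges. So $B$ is a tree, and it contains the (L)-path for every such pair of atoms. Consequently:

> **(★)** If a node separates $e_R$ from $e_{R'}$ in $B$, its atom contains $R\cap R'$.

Consider a node of $B$ carrying $X_i$ and $K_i$. The atoms meeting $K_i$ are connected through variables outside $X_i$. By (★), their edges all lie in one branch of $B$ at this node. Let the node point along that branch. A tree has more nodes than edges, so the two ends $\nu,\nu'$ of some edge $e$ point at each other. Say that $\nu$ carries $X,K$ and $\nu'$ carries $Y,K'$.

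Since $X$ meets $K'$, the edge $e_X$ is $e$ or lies on the $\nu$-side of $e$. Suppose it is not incident to $\nu$. Then a neighbor $\nu''\ne\nu'$ of $\nu$ separates it from the branch to which $\nu$ points. By Lemma 3.3(c), the atom of $\nu''$ misses a variable $s\in X$ that has a neighbor in $K$. Some atom $R$ contains $s$ and meets $K$. Then $\nu''$ separates $e_X$ from $e_R$, contradicting (★).

So $e_X$ is incident to $\nu$, and the $X$-tuple of $w$ is $\tau_v$ for a vertex $v$ over $\nu$. Likewise its $Y$-tuple is $\tau_{v'}$ for a vertex $v'$ over $\nu'$. Let $\omega,\omega'$ be their $e$-parameters. It remains to show that $\omega=\omega'$.

Let $z$ be the coordinate matrix of $w$ minus $o_e$. Then $z_X=L_X\omega$ and $z_Y=L_Y\omega'$. Call an atom $R$ *good* if $z_R=L_R\omega_R$ for some position $\omega_R$ of the color in (P1). An atom meeting both $K$ and $K'$ has $e_R=e$, so it is good.

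Overwrite the rows of $z$ outside $K$ by those of $L\omega$. This changes no row in $K\cup X$, which includes $Y$, and it makes every atom avoiding $K$ good. Next overwrite the rows outside $K'$ by those of $L\omega'$. This changes no row in $K'\cup Y$, which includes $X$, and it makes every atom avoiding $K'$ good.

Now all atoms are good, and $z_X,z_Y$ are unchanged. Corollary 3.5 gives $\omega=\omega'$, so $v,v'$ are adjacent by (P2). This proves Claim 2.

*Conclusion.* An edge has at most one end carrying a given atom. By Claim 1, the edges whose planted witnesses contain a given endogenous tuple therefore have a common end. For $\tau_v$ they are exactly the edges at $v$, so the tuples $\tau_v$ are distinct. Thus every contingency set yields a vertex cover that is no larger, and the forward direction of (a) holds. Claim 2 gives the converse, and (b) follows. ∎

### 3.2 An algorithm for queries whose webs have low order

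The algorithm creates weighted queries that need not be normal. Its base case is the known reduction to network flow [MGMS10, FGIM15, MG23]. We include a proof that covers the generality we need.

**Fact 3.8 (Triad-free queries are easy).** *If a query, normal or not, has no triad, then weighted resilience is a minimum vertex cut problem in a network of polynomial size. The source–sink paths of the network are the sets of endogenous tuples of witnesses.*

*Proof.* For each endogenous atom $A$, add to $G$ a new vertex $a_A$ adjacent exactly to the variables of $A$. Call the result $G^+$. Define a graph $J$ on the new vertices and the variables of endogenous atoms. Two vertices are adjacent in $J$ unless they lie in different components of $G^+-A$ for some endogenous $A$.

In $J$, each such $A$ is a clique and is the neighborhood of $a_A$. Two vertices are connected in $J-A$ exactly when they are connected in $G^+-A$, because successive vertices of $J$ on a path of $G^+$ are adjacent in $J$. Any two nonadjacent vertices of $J$ are thus separated by a clique, so $J$ is chordal.

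Suppose $J$ has an asteroidal triple, that is, three vertices of which any two are joined by a path avoiding the closed neighborhood of the third. A variable $x\in A$ in the triple can be replaced by $a_A$, whose closed neighborhood lies within that of $x$. We obtain a triple $a_A,a_B,a_C$, and then $A,B,C$ is a triad.

So $J$ is chordal and has no asteroidal triple, which makes it an interval graph [LB62]. Order the endogenous atoms $A_1,\dots,A_k$ by the disjoint intervals of their new vertices. Then $A_h\not\sim_{A_i}A_j$ whenever $h<i<j$.

Layer $i$ of the network consists of the $A_i$-tuples that occur in witnesses. Join tuples of consecutive layers when they occur in a common witness. Every witness gives a path through the layers.

Conversely, suppose one witness contains the first $i$ tuples of a path, and take another containing tuples $i$ and $i+1$. If $A_{i+1}\subseteq A_i$, the first already contains tuple $i+1$. Otherwise apply Lemma 2.3(a) to the component of $G-A_i$ that meets $A_{i+1}$. No earlier endogenous atom meets that component, so we get a witness containing the first $i+1$ tuples. ∎

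Fix an integer $g\ge0$ and a family of subsets of $V$, called *cheap*. A query on $V$ is *tame* if, for each of its webs $M$, either $\lambda(M)\le g+|U(M)|$ or $U(M)$ is cheap. A *block* is an assignment to a cheap set. It hits all witnesses that extend it, and it costs $n^g$.

**Lemma 3.9 (Tame queries).** *Let $q'$ be tame, and let $D$ have positive integer weights. In time $2^{O(n^g)}$ times a polynomial in the input size, one can find a set of endogenous tuples and blocks that hits every witness and costs at most $\rho(q',D)$.*

*Proof.* We use induction on the number of endogenous atoms. If there is no triad, apply Fact 3.8.

Otherwise let $U_0$ be the intersection of all endogenous atoms. Witnesses that differ on $U_0$ share no endogenous tuple, so $\rho$ is a sum over the assignments to $U_0$. We treat each assignment separately. We may thus assume that all witnesses agree on $U_0$, and that every tuple is in a witness. Apply the first of the following cases that fits.

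*Case 1: an endogenous atom $A$ has $|A|\le g+|U_0|$.* Then $A$ has at most $n^g$ tuples. Try every subset of them for deletion, make $A$ exogenous, and recurse. No new web arises.

*Case 2: two endogenous atoms $A,B$ have $\lambda(A,B)\le g+|U_0|$.* Let $Z$ be a minimum separator of $A$ and $B$. It contains $U_0$, so witnesses take at most $n^g$ values on $Z$. Since Case 1 fails, neither atom lies inside $Z$. Let $C_A\ne C_B$ be the components of $G-Z$ that they meet.

Form two queries by adding an exogenous atom on $Z$. In $q'_1$, only the endogenous atoms avoiding $C_B$ stay endogenous. In $q'_2$, only those meeting $C_B$ do. Split the values on $Z$ into two sets, and use these as the new relations of two databases $D_1,D_2$. By Lemma 2.3(b),
$$\rho(q',D)=\min_{\text{splits}}\big(\rho(q'_1,D_1)+\rho(q'_2,D_2)\big).$$
Try all splits and recurse.

We must check that $q'_1$ is tame. Its graph is $G$ with $Z$ made a clique. By Menger's theorem there are disjoint paths $P_z$, one from each $z\in Z$ to $B$, with $P_z\subseteq C_B\cup\{z\}$.

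Take disjoint paths in the new graph between two endogenous atoms of $q'_1$. If one of them meets $Z$ more than once, let $z,z'$ be its first and last vertices there. Replace the part between them by $P_z$, an edge of $B$, and $P_{z'}$. The retained parts avoid $C_B$. We obtain disjoint paths in $G$ whose only new vertices are in $C_B$, and no endogenous atom of $q'_1$ meets $C_B$.

Hence every web of $q'_1$ is a web of $q'$, and its value of $\lambda$ in $q'$ is at least as large. So $q'_1$ is tame. The same argument with $A$ and $C_A$ applies to $q'_2$.

In the remaining cases, extend a triad to a web $M=(S_1,\dots,S_r)$ that cannot be extended further. Put $U=U(M)\supseteq U_0$.

*Case 3: $U\ne U_0$.* Then some endogenous atom is outside $M$. Let $C$ be the component of $G-U$ that the atoms of $M$ meet. By maximality, no other endogenous atom meets $C$.

For each value $u$ that witnesses take on $U$, recurse on the witnesses extending $u$, with only the atoms of $M$ endogenous. That query is tame. Let $\rho_u$ be its resilience, and let $c_u$ be the cost of the set returned, so that $1\le c_u\le\rho_u$.

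Now form $q''$ by making the atoms of $M$ exogenous and adding one endogenous atom $F$ on $U$, whose tuples are the values $u$. Each tuple from an atom of $M$ belongs to a single $u$. By Lemma 2.3(b), giving $F(u)$ weight $\rho_u$ therefore preserves the resilience. Give it weight $c_u$ instead, recurse, and replace each chosen tuple $F(u)$ by the set found for $u$.

To see that $q''$ is tame, replace $F$ by $S_1$ in any web that uses $F$. For the other endogenous atoms $E$ of $q''$, we have $E\cap F=E\cap S_1$, so the intersections in Definition 3.1 are unchanged. A path that ends in $F$ also ends in $S_1$. A path between two other atoms that avoids $F$ stays outside $C$, so it avoids $S_1$. We obtain a web of $q'$ with the same common variables and no smaller $\lambda$.

*Case 4: $U=U_0$.* Since Case 2 fails, $\lambda(M)>g+|U|$, so $U$ is cheap. Repeatedly choose a witness that is not yet hit, and branch on its endogenous tuples, down to depth $n^g$. If $\rho\le n^g$, this finds an optimum, because all weights are at least 1. Otherwise return the single block that hits all witnesses.

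Every recursive call has fewer endogenous atoms, so the depth is constant. Each call makes at most $2^{n^g}n^{O(1)}$ further calls, and each search in Case 4 has $2^{O(n^g)}$ leaves. ∎

### 3.3 Classification of resilience

Lemmas 3.7 and 3.9 give our main result.

**Theorem 3.10 (The exponent of resilience).** *Let $q$ be an sj-free CQ, made normal, and let $\gamma=\gamma(q)$. Under set semantics:*

1. *$\mathrm{RES}(q)$ can be solved in time $2^{O(n^\gamma)}n^{O(1)}$. In particular, it is in PTIME if $\gamma=0$.*
2. *If $\gamma\ge1$, then $\mathrm{RES}(q)$ is NP-complete. Assuming SH, it cannot be solved in time $2^{O(n^{\gamma-\varepsilon})}n^{O(1)}$ for any $\varepsilon>0$.*

*Proof.* For (1), put $g=\gamma$. Call $U$ cheap if $|E\setminus U|\le g$ for some endogenous atom $E$ of $q$. Then $q$ is tame by the definition of $\gamma$, and Lemma 3.9 applies. Replace each block on a cheap set $U$ by the tuples of such an atom $E$ that are consistent with it. There are at most $n^g$ of them, and they hit every witness that the block hits. The result is a contingency set of size at most $\rho(q,D)$.

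For (2), membership in NP is clear. Apply Lemma 3.7 to a web of order $\gamma$. Subdividing an edge twice raises the vertex cover number by one, so $\rho(q,D)$ exceeds $\mathrm{vc}(H)$ by a known amount. This proves NP-hardness. An algorithm with the stated running time, where we may take $\varepsilon<1$, would solve bounded-degree Vertex Cover in time $2^{N^{1-\varepsilon/\gamma+o(1)}}$. That contradicts SH. ∎

For example, the witnesses of $R(x,y),S(y,z),T(z,x)$ are the triangles of a tripartite graph. Under SH, finding the fewest edges that meet all triangles of an $n$-vertex graph therefore has no algorithm with time $2^{O(n^{2-\varepsilon})}$.

**Corollary 3.11 (Finding the exponent).** *The integer $\gamma(q)$ can be computed in time polynomial in the size of $q$.*

*Proof.* Take each ordered triad $(S_1,S_2,S_3)$ and each $k\le\lambda((S_1,S_2,S_3))$. Greedily append atoms $E$ with $\lambda(S_1,E)\ge k$, for as long as Definition 3.1 permits. The resulting web has $\lambda\ge k$, since $\sim_Z$ is transitive through $S_1$.

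Shrinking the common set never prevents an atom from being appended. By induction, the greedy web thus contains all atoms of every web that starts with this triad and has $\lambda=k$. Its order is at least as large. Return the largest order found. ∎

## 4 Functional dependencies

Let $\Phi$ be a set of unary dependencies $x\to y$, each imposed on an atom that contains both variables. Assume that they form no directed cycle. Let $x^*$ consist of $x$ and all variables reachable from it. Following [FGIM15], the *closure* $q^*$ replaces each atom $A$ by $A^*=\bigcup_{x\in A}x^*$.

The *fan-out* of a database is the largest number of values that a variable $x$ takes among witnesses that agree on $x^*\setminus\{x\}$. Without dependencies, this is the largest number of values of one variable.

**Theorem 4.1 (Acyclic unary dependencies).** *For such $\Phi$, Theorem 3.10 holds for resilience on databases satisfying $\Phi$, with the following changes: $\gamma$ is computed from the normal form of $q^*$, $n$ is the fan-out, and the polynomial factor is $|D|^{O(1)}$.*

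*Proof.* Let $D$ satisfy $\Phi$ and have fan-out $n$. Discard all tuples that are in no witness. A value of $x$ now determines the values on $x^*\setminus\{x\}$. Number the values of $x$ within each resulting group by $1,\dots,n$. By induction along $\Phi$, a value of $x$ is identified by the vector of numbers on $x^*$. Each $A$-tuple thus becomes a distinct $A^*$-tuple over $\{1,\dots,n\}$, and the witnesses correspond one to one.

Conversely, take a database for $q^*$ with $n$ values. Turn each $A^*$-tuple into an $A$-tuple whose $x$-entry is its restriction to $x^*$. The result satisfies $\Phi$. In every witness, the value of each $y\in x^*$ is a restriction of the value of $x$. So tuples and witnesses again correspond one to one, and the fan-out is at most $n$.

Both translations preserve resilience, and Theorem 3.10 applies. ∎

## 5 Bags and linear programs

With weights, an atom that contains another can no longer be made exogenous. In this section, queries are therefore not normalized. Define
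$$\gamma^{\mathrm b}(q)=\max_M\big(\lambda(M)-|U(M)|\big)$$
over all webs $M$, with value $0$ if there is none.

**Theorem 5.1 (Bag semantics).** *For every sj-free CQ, Theorem 3.10 holds under bag semantics with $\gamma=\gamma^{\mathrm b}(q)$, where the polynomial factor is taken in the input size.*

*Proof.* For the upper bound, apply Lemma 3.9 with $g=\gamma^{\mathrm b}(q)$ and no cheap sets.

For the lower bound, form $q^+$ by giving each endogenous atom $|V|+1$ new variables of its own. This query is normal. It has the same webs as $q$, with the same $\lambda(M)$ and $U(M)$. The second term in the order of a web now exceeds $|V|$, so $\gamma(q^+)=\gamma^{\mathrm b}(q)$.

Given a set database $D^+$ for $q^+$, project away the new variables to obtain $D$. Weight each tuple by its number of preimages. A set $\Gamma$ hits all witnesses of $D^+$ exactly when the tuples with all preimages in $\Gamma$ hit all witnesses of $D$. So the resilience is preserved, and the domain does not grow. ∎

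A *formulation* for $(q,D)$ is a system of linear equations and inequalities. It has one variable $x_\tau$ for each endogenous tuple, and any number of auxiliary variables. For every weight vector $c\ge0$, the minimum of $c\cdot x$ over the system must equal the weighted resilience. Its *size* is the number of inequalities. The system may depend on $D$ in any way, but not on $c$.

**Theorem 5.2 (Size of linear programs).** *Let $q$ be an sj-free CQ and let $g=\gamma^{\mathrm b}(q)$. Every database has a formulation of size $2^{O(n^g)}n^{O(1)}$. If $g\ge1$, there are databases with arbitrarily large $n$ for which every formulation has size at least $2^{n^{g-o(1)}}$.*

*Proof.* For the upper bound, follow the proof of Lemma 3.9 with no cheap sets, so that Case 4 does not occur. In the base case, require $x\ge0$, and require the variables of each witness to sum to at least 1. This is a formulation by Fact 3.8 and the max-flow min-cut theorem.

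The other steps are identities between optimal values, valid for all nonnegative weights. To implement them, multiply the right-hand sides of a system by a variable $z\ge0$. This multiplies its optimum by $z$, including at $z=0$, because the optimum is finite. We then proceed as follows.

- For a sum, put the systems side by side and add their $x$-vectors. Tuples deleted in Case 1 contribute the constant 1.
- For a minimum, also scale the systems by variables $z_i\ge0$ with $\sum_iz_i=1$, as in [Bal85].
- For Case 3, scale the system for $u$ by the variable of the tuple $F(u)$, which becomes auxiliary.

Sizes add, apart from the inequalities $z\ge0$. This gives the upper bound.

For the lower bound we use a theorem of Göös, Jain and Watson [GJW18]. It gives an infinite family of bounded-degree $N$-vertex graphs $H$ for which every extended formulation of the independent set polytope has $2^{\Omega(N/\log N)}$ inequalities. The same holds for the vertex cover polytope, by complementation.

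Discard isolated vertices, and apply Lemma 3.7 to $q^+$ and $H$. Call the resulting database $D^+$, and let $D$ be its projection. Then $n\le N^{1/g+o(1)}$.

Take a formulation for $(q,D)$ of size $s$. The upward closure of its set of $x$-vectors equals that of the convex hull of contingency sets, since the two have the same minima for all $c\ge0$. For each endogenous tuple $\sigma$ of $D^+$ with projection $\tau$, add a variable with $x_\tau\le y_\sigma\le1$. The feasible $y$-vectors then form the convex hull of the contingency sets of $D^+$.

Set $y_\sigma=0$ unless $\sigma$ is some $\tau_v$. By Lemma 3.7(a), this face is the vertex cover polytope of $H'$. On the odd path replacing each edge of $H$, require $y_{\tau_v}+y_{\tau_{v'}}=1$ for every edge $vv'$ except the last. The resulting face projects onto the vertex cover polytope of $H$.

Hence $s+2|D^+|\ge2^{\Omega(N/\log N)}$. Since $|D^+|$ is polynomial in $N$ and $N\ge n^{g-o(1)}$, the bound follows. ∎

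## 6 Related work

**Resilience.** The closest results are the dichotomies for sj-free CQs under set semantics [FGIM15] and bag semantics [MG23]. The latter paper also shows that the natural linear program is exact on the easy side. Theorem 5.2 describes how large exact programs become on the hard side. Miao, Li and Cai [MLC20] study parameterized complexity and kernelization. Work on self-joins covers restricted binary queries [FGIM20] and, under bag semantics, incidence-acyclic unions [BSL24] and digraph queries [BS26].

**Hardness gadgets.** Reducing Vertex Cover to resilience through chains of witnesses is the idea behind independent join paths [FGIM20, MG23]. Those reductions use fresh values for each edge, so the domain is as large as the graph. Lemma 3.7 reuses values.

**Graph structure.** Triads are analogous to the asteroidal triples of Lekkerkerker and Boland [LB62]. The odd walks of Lemma 3.3 and the contraction in Case 3 of Lemma 3.9 are modeled on Gallai's knotting graphs and modules [Gal67].

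**Dense packings.** Packing almost $n^2$ edge-disjoint triangles without creating others goes back to Ruzsa and Szemerédi [RS78], who used Behrend's construction [Beh46]. Vrana and Christandl [VC17] showed that the edge-connectivity of a hypergraph governs a corresponding tensor problem. They used the orthogonal representations of Lovász, Saks and Schrijver [LSS89]. Lemma 3.4 adapts their approach to a chosen subset of atoms, using the rank theorem of [STD10].

## 7 Discussion and outlook

**Summary.** Under SH, webs determine the exponent of resilience in the domain size for every sj-free CQ, under both set and bag semantics. For linear programs that must work for all weights, they determine it unconditionally.

**General dependencies.** The dichotomy of [FGIM15] allows arbitrary functional dependencies. Our refinement covers only acyclic unary ones, and measures size by fan-out. The exponent in the domain size under dependencies remains open.

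**Lower-order terms.** Lemma 3.7 loses a factor $2^{O(\sqrt{\log N})}$ in the domain size. Our bounds therefore leave room for savings of $n^{o(1)}$ in the exponent.

**Responsibility and self-joins.** Under set semantics, responsibility can be harder than resilience [FGIM15], so it needs its own exponent. For queries with self-joins, we have no analogue of Lemma 3.9.

## References

- [Ant26] Anthropic. A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, October 2026.
- [Bal85] E. Balas. Disjunctive programming and a hierarchy of relaxations for discrete optimization problems. *SIAM J. Algebraic Discrete Methods*, 1985.
- [Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS*, 1946.
- [Ben65] V. E. Beneš. *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.
- [BS26] M. Bodirsky, Ž. Semanišinová. The complexity of resilience for digraph queries. arXiv:2601.05346.
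- [BSL24] M. Bodirsky, Ž. Semanišinová, C. Lutz. The complexity of resilience problems via valued constraint satisfaction. LICS 2024; arXiv:2309.15654.
- [FGIM15] C. Freire, W. Gatterbauer, N. Immerman, A. Meliou. A characterization of the complexity of resilience and responsibility for self-join-free conjunctive queries. arXiv:1507.00674.
- [FGIM20] C. Freire, W. Gatterbauer, N. Immerman, A. Meliou. New results for the complexity of resilience for binary conjunctive queries with self-joins. PODS 2020; arXiv:1907.01129.
- [Gal67] T. Gallai. Transitiv orientierbare Graphen. *Acta Math. Acad. Sci. Hungar.*, 1967.
- [GJS76] M. R. Garey, D. S. Johnson, L. Stockmeyer. Some simplified NP-complete graph problems. *Theor. Comput. Sci.*, 1976.
- [GJW18] M. Göös, R. Jain, T. Watson. Extension complexity of independent set polytopes. *SIAM J. Comput.*, 2018.
- [LB62] C. G. Lekkerkerker, J. C. Boland. Representation of a finite graph by a set of intervals on the real line. *Fund. Math.*, 1962.
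- [LSS89] L. Lovász, M. Saks, A. Schrijver. Orthogonal representations and connectivity of graphs. *Linear Algebra Appl.*, 1989.
- [MG23] N. Makhija, W. Gatterbauer. A unified approach for resilience and causal responsibility with integer linear programming (ILP) and LP relaxations. *Proc. ACM Manag. Data*, 2023; arXiv:2212.08898.
- [MGMS10] A. Meliou, W. Gatterbauer, K. F. Moore, D. Suciu. The complexity of causality and responsibility for query answers and non-answers. *PVLDB*, 2010.
- [MIT26] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650.
- [MLC20] D. Miao, J. Li, Z. Cai. The parameterized complexity and kernelization of resilience for database queries. *Theor. Comput. Sci.*, 2020.
- [Ope26] OpenAI. The Exponential Time Hypothesis is false. Preprint, October 2026.
- [RS78] I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.
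- [SH90] R. E. Stearns, H. B. Hunt III. Power indices and easier hard problems. *Math. Systems Theory*, 1990.
- [STD10] S. Sullivant, K. Talaska, J. Draisma. Trek separation for Gaussian graphical models. *Ann. Statist.*, 2010; arXiv:0812.1938.
- [Str87] V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.*, 1987.
- [VC17] P. Vrana, M. Christandl. Entanglement distillation from Greenberger–Horne–Zeilinger shares. *Comm. Math. Phys.*, 2017; arXiv:1603.03964.
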